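\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbf R}
\newcommand{\Q}{\mathbf Q}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\car}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem*{hyp}{Hypothesis (H)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Transportation on configuration space]{Optimal transportation on
configuration space, one atom at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Decreusefond's theorem on quadratic
transportation between point processes: when the cost is finite and the
first process is regular, the optimal measure is unique and is induced
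by a map, which derives from a $c$-concave function. A single argument
covers finite and locally finite processes. It moves one atom parallel
to one axis, and rests on the fact that a subset of a line has at most
one largest element.
\end{abstract}
\maketitle

\section{Introduction}

Monge asked for the cheapest map carrying one distribution of mass onto
another. Kantorovitch replaced maps by couplings, among which a
minimizer is easily found. The question is then whether this minimizer
is unique and lives on a graph. For the quadratic cost on $\R^k$ and an
absolutely continuous first marginal, both answers are positive and the
map is the gradient of a convex function \cite{Bre,McC}. Optimal maps
have also been obtained on Hilbert spaces \cite{CM} and on the Wiener
space \cite{FU}.

Decreusefond \cite{Dec} established the corresponding theorem for point
processes, the cost between two configurations being that of the best
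matching of their atoms. His result has two parts. For finite processes
(Theorem~4.3 there, recalled and applied in \cite{DM}), he characterizes
the finiteness of the cost and expresses the unique optimal measure
through the gradient of a potential. For locally finite processes
(Theorem~5.2 there), he shows that the optimal measure is unique and
induced by a map.

His proof first transfers the problem to quotients of $(\R^k)^n$ by
permutations, with a cost depending on a frozen exterior configuration,
and invokes the almost everywhere differentiability of concave
functions. Following \cite{FU}, it then disintegrates an optimal measure
with respect to the exterior of a compact set, shows by measurable
selection that the conditional measures are optimal, glues the resulting
partial maps, and lets the compact set grow. We know of no other proof
which covers infinite configurations. For finite ones, one may also
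apply the theorem of Brenier and McCann to the Janossy measures, which
leaves the work to that theorem.

Our aim is to replace all these steps by one observation. Freeze every
atom but one, slide that atom along a line of direction $e$, and fix a
rational number $q$. Among the positions from which the atom is sent to
a point $y$ with $e\cdot y<q$, at most one is the last. So, almost
surely, no atom occupies such a last position. Since optimal
transportation is monotone, this leaves each atom only one possible
destination. The same observation gives the derivative of the potential,
for infinite configurations as well. Beyond basic measure theory, we use
only the existence and the cyclical monotonicity of optimal measures,
which hold for every lower semicontinuous cost and are also the starting
point of \cite{Dec}.

Several ingredients are borrowed. Using monotonicity one coordinate at a
time, under atomless conditional laws, goes back to Cuesta and Matr\'an
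\cite{CM} in Hilbert spaces. Champion and De~Pascale \cite{CDP} obtain
optimal maps in finite dimension by discarding a negligible part of a
monotone set, so that the remaining points have neighbours in prescribed
directions; our last positions are a simple form of this device. The
formula for the potential is that of Rockafellar and R\"uschendorf
\cite{Roc,Rus}, used on classes connected at finite cost as in
\cite[Section~3]{BGMS}. Deducing uniqueness by averaging two optimal
measures is classical. Our contribution is to run such an argument on a
single atom of the configuration, so that the optimal measure never has
to be conditioned or approximated.

Section~\ref{sec:prelim} collects the general facts and states our
hypothesis on the first marginal. Section~\ref{sec:wass} contains the
proof, in which the number of atoms plays no role.
Sections~\ref{sec:finite} and~\ref{sec:locfinite} check the hypothesis
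for finite and for locally finite processes, and so recover the two
parts of Decreusefond's theorem.

\section{Preliminaries}\label{sec:prelim}

Let $X=\R^k$ and let $\Gamma$ be the set of locally finite sums of Dirac
masses $\eps_x$, $x\in X$. It is a Polish space for the vague topology.
We allow repeated atoms, and $\sum_{x\in\eta}$ counts them with
multiplicity. The \emph{simple} configurations, those without
repetition, form a Borel subset, so the setting of \cite{Dec} is
included. For $z\in X^n$ we write $\eps_z=\eps_{z_1}+\dots+\eps_{z_n}$.
The image of a measure $\mu$ by a map $T$ is written $T^*\mu$.

Let $c:\Gamma\times\Gamma\to[0,+\infty]$ be lower semicontinuous. For
probability measures $\mu,\nu$ on $\Gamma$, let $\Sigma(\mu,\nu)$ be the
set of their couplings and
\[
  \T_c(\mu,\nu)=\inf_{\gamma\in\Sigma(\mu,\nu)}\int c\dd\gamma .
\]
A minimizer is called an optimal measure. We quote two standard facts.

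\begin{enumerate}
\item[(P1)] If $\T_c(\mu,\nu)$ is finite, an optimal measure exists
\cite[Theorem~1.3]{Vil}. Every optimal measure is concentrated on a
Borel set $S\subset\{c<\infty\}$ which is \emph{$c$-cyclically monotone}
\cite[Theorem~1.a]{BGMS}: for all
$(\eta_0,\omega_0),\dots,(\eta_m,\omega_m)\in S$, with
$\eta_{m+1}=\eta_0$,
\begin{equation}\label{eq:cyc}
  \sum_{i=0}^m c(\eta_i,\omega_i)\le\sum_{i=0}^m c(\eta_{i+1},\omega_i).
\end{equation}
\item[(P2)] Let $Y,Z$ be Polish spaces and $D\subset Y\times Z$ a Borel
set. The projection of $D$ on $Y$ is universally measurable, that is,
measurable for the completion of every $\sigma$-finite Borel measure. If
$D$ has at most one point above each point of $Y$, it is the graph of a
Borel map defined on a Borel set
\cite[Theorems~21.10, 15.1 and~14.12]{Kec}.
\end{enumerate}

A function $F:\Gamma\to[-\infty,+\infty]$ is \emph{$c$-concave} if
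$F=\inf_i\,(c(\cdot,\omega_i)+a_i)$ for some family of configurations
$\omega_i$ and real numbers $a_i$. We denote by $\partial^cF$ the set of
pairs $(\eta,\omega)$ such that $F(\eta)$ and $c(\eta,\omega)$ are
finite and
\[
  F(\eta')\le F(\eta)+c(\eta',\omega)-c(\eta,\omega)
  \quad\text{for all }\eta'\in\Gamma .
\]

We say that $F$ is \emph{differentiable at $\eta$} if, for every
decomposition $\eta=\zeta+\eps_x$ with $\zeta\in\Gamma$ and $x\in X^n$,
the function $z\mapsto F(\zeta+\eps_z)$ is finite near $x$ and
differentiable at $x$. Its partial gradient in $z_i$ depends only on
$\eta$ and $x_i$, and is denoted by $\nabla^\Gamma_{x_i}F(\eta)$. The
flow $\V^v_t$ of a smooth vector field $v$ with compact support moves
only finitely many atoms of $\eta$, so the chain rule gives
\[
  \frac{\mathrm d}{\mathrm dt}F\bigl((\V^v_t)^*\eta\bigr)\Big|_{t=0}
  =\sum_{x\in\eta}\nabla^\Gamma_xF(\eta)\cdot v(x).
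\]
Thus $\nabla^\Gamma$ is the gradient of \cite{AKR} which is used in
\cite{Dec}.

Let $E=\{\pm e_1,\dots,\pm e_k\}$, where $(e_j)$ is the canonical basis
of $X$. A pair $(\xi,x)\in\Gamma\times X$ stands for the configuration
$\xi+\eps_x$ with the atom $x$ singled out.

\begin{defn}
A set $N\subset\Gamma\times X$ is \emph{thin} if there is $e\in E$ such
that $(\xi,x)\in N$ implies $(\xi,x+te)\notin N$ for all $t>0$.
\end{defn}

\begin{hyp}
The reduced Campbell measure of $\mu$,
\[
  C_\mu(N)=\int\sum_{x\in\eta}\car_N(\eta-\eps_x,x)\dd\mu(\eta),
\]
vanishes on thin Borel sets.
\end{hyp}

The measure $C_\mu$ is $\sigma$-finite, since for a ball $B$ it gives
mass at most $m+1$ to $\{(\xi,x):x\in B,\ \xi(B)\le m\}$. Subsets of
thin sets are thin. Hence, under (H), every thin universally measurable
set is $C_\mu$-negligible.

\section{Wasserstein distance}\label{sec:wass}

Put $d(x,y)=\frac12\|x-y\|^2$. A \emph{matching} of $\eta$ with $\omega$
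is a configuration $\beta$ on $X\times X$ with marginals $\eta$ and
$\omega$. It \emph{sends $x$ to $y$} if $(x,y)$ is one of its atoms.
From now on,
\[
  c(\eta,\omega)=\inf\Bigl\{\sum_{(x,y)\in\beta}d(x,y):\
  \beta\text{ is a matching of $\eta$ with $\omega$}\Bigr\},
\]
with $\inf\emptyset=+\infty$, and the Wasserstein distance is
$\T_c^{1/2}$.

The cost $c$ is lower semicontinuous, and when it is finite an optimal
matching exists \cite{RS}. We recall the reason for both facts. Let
$\beta_n$ match $\eta_n$ with $\omega_n$ at cost at most $a$, where
$\eta_n\to\eta$ and $\omega_n\to\omega$. The $\beta_n$ have locally
bounded mass, so a subsequence converges vaguely to a configuration
$\beta$, whose cost is at most the lower limit of theirs. They all live
on the strip $\{d\le a\}$, on which both projections are proper, so
$\beta$ matches $\eta$ with $\omega$.

Choosing first the destinations of $n$ given atoms, we get, for
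$z\in X^n$,
\begin{equation}\label{eq:split}
  c(\zeta+\eps_z,\omega)=\inf\bigl\{c(\zeta,\theta)+\tfrac12\|z-w\|^2:\
  \theta\in\Gamma,\ w\in X^n,\ \theta+\eps_w=\omega\bigr\}.
\end{equation}
When this is finite, the infimum is attained at $w$ if and only if some
optimal matching contains $\sum_i\eps_{(z_i,w_i)}$. We then say that
this matching sends $z$ to $w$.

In the lemmas of this section, $S\subset\{c<\infty\}$ is a fixed
$c$-cyclically monotone Borel set. We call $y$ a \emph{partner} of
$(\xi,x)$ if, for some $\omega$ with $(\xi+\eps_x,\omega)\in S$, an
optimal matching of $\xi+\eps_x$ with $\omega$ sends $x$ to $y$.
Equivalently, for some $\theta\in\Gamma$,
\begin{equation}\label{eq:partner}
  (\xi+\eps_x,\theta+\eps_y)\in S\quad\text{and}\quad
  c(\xi+\eps_x,\theta+\eps_y)=c(\xi,\theta)+d(x,y).
\end{equation}
For $e\in E$ and $q\in\Q$, set
\begin{align*}
  A_{e,q}&=\{(\xi,x):\ (\xi,x)\text{ has a partner $y$ with }e\cdot y<q\},\\
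  N_{e,q}&=\{(\xi,x)\in A_{e,q}:\ (\xi,x+te)\notin A_{e,q}
  \text{ for all }t>0\}.
\end{align*}
The pair $(\xi,x)$, or the atom $x$ of $\xi+\eps_x$, is called
\emph{good} if $(\xi,x)$ belongs to no $N_{e,q}$. Let $y$ be a partner
of a good pair $(\xi,x)$, and let $e\in E$, $\delta>0$. Taking $q$
strictly between $e\cdot y$ and $e\cdot y+\delta$, we see that
\begin{equation}\label{eq:good}
  \text{for some $t>0$, $(\xi,x+te)$ has a partner $y'$ with }
  e\cdot y'<e\cdot y+\delta .
\end{equation}

\begin{lemma}\label{lem:good}
Under \textup{(H)}, for $\mu$-almost every $\eta$, all the atoms of
$\eta$ are good.
\end{lemma}

\begin{proof}
Each $N_{e,q}$ is thin by construction. Condition \eqref{eq:partner} is
Borel in $(\xi,x,\theta,y)$. So $A_{e,q}$ and
$\{(\xi,x):(\xi,x+te)\in A_{e,q}\text{ for some }t>0\}$ are projections
of Borel sets, and their difference $N_{e,q}$ is universally measurable
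by (P2). The countably many sets $N_{e,q}$ are therefore
$C_\mu$-negligible.
\end{proof}

\begin{lemma}\label{lem:one}
A good pair has at most one partner.
\end{lemma}

\begin{proof}
Let $\bar y$ be a partner of $(\xi,x)$ and $y'$ a partner of $(\xi,x')$,
with $\bar\theta$ and $\theta'$ as in \eqref{eq:partner}. By
\eqref{eq:cyc} for two pairs, and then by \eqref{eq:split},
\begin{align*}
  c(\xi,\bar\theta)+d(x,\bar y)&+c(\xi,\theta')+d(x',y')\\
  &\le c(\xi+\eps_{x'},\bar\theta+\eps_{\bar y})
      +c(\xi+\eps_x,\theta'+\eps_{y'})\\
  &\le c(\xi,\bar\theta)+d(x',\bar y)+c(\xi,\theta')+d(x,y').
\end{align*}
All the terms are finite, so $(x'-x)\cdot(y'-\bar y)\ge0$.

Now suppose that $(\xi,x)$ is good and that $y$ is also one of its
partners. Take $x'=x+te$ and $y'$ from \eqref{eq:good}. Then
$e\cdot\bar y\le e\cdot y'<e\cdot y+\delta$. As $\delta>0$ and $e\in E$
are arbitrary, $\bar y=y$.
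\end{proof}

This already solves Monge's problem.

\begin{theorem}\label{thm:map}
Assume that $\mu$ satisfies \textup{(H)} and that $\T_c(\mu,\nu)$ is
finite. Then there is exactly one optimal measure. It equals
$(\Id\otimes T)^*\mu$ for a Borel map $T:\Gamma\to\Gamma$, which is
unique up to a $\mu$-negligible set. For $\mu$-almost every $\eta$, the
optimal matching of $\eta$ with $T(\eta)$ is unique as well.
\end{theorem}

\begin{proof}
Let $\gamma$ be any optimal measure and take $S$ as in (P1). By
Lemma~\ref{lem:good}, there is a Borel set $G$ with $\mu(G)=1$ whose
elements have only good atoms. Let $(\eta,\omega)\in S$ with
$\eta\in G$. By Lemma~\ref{lem:one}, an optimal matching of $\eta$ with
$\omega$ must send each atom $x$ to the only partner of
$(\eta-\eps_x,x)$. Thus $\eta$ determines this matching, and hence
$\omega$. By (P2), $S\cap(G\times\Gamma)$ is the graph of a Borel map
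$T$, which we extend by a constant. This graph carries $\gamma$, so
$\gamma=(\Id\otimes T)^*\mu$, a relation which determines $T$ almost
surely.

If $\gamma_1$ and $\gamma_2$ are optimal, so is $(\gamma_1+\gamma_2)/2$.
The graph which carries this average carries both measures. Since they
have the same first marginal, they are equal.
\end{proof}

We turn to the potential. By \eqref{eq:split}, for every $c$-concave $F$
and every $\zeta\in\Gamma$, the function
\begin{equation}\label{eq:g}
  g(z)=\tfrac12\|z\|^2-F(\zeta+\eps_z),\qquad z\in X^n,
\end{equation}
is a supremum of affine functions. It is therefore convex and lower
semicontinuous. The next lemma is the classical construction, which we
spell out because $c$ takes infinite values.

\begin{lemma}\label{lem:pot}
There is a $c$-concave function $F$ with $S\subset\partial^cF$.
\end{lemma}

\begin{proof}
Matchings can be composed, so $c(\eta,\omega)<\infty$ is an equivalence
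relation, by the triangle inequality in $\ell^2$. The two members of a
pair in $S$ are equivalent. In each class which contains a pair of $S$,
choose one such pair and call it the base pair. Set
\[
  F(\eta)=\inf\sum_{i=0}^m
  \bigl(c(\eta_{i+1},\omega_i)-c(\eta_i,\omega_i)\bigr),
  \qquad\eta_{m+1}=\eta,
\]
the infimum being over the finite sequences
$(\eta_i,\omega_i)_{0\le i\le m}$ in $S$ which start at a base pair and
stay in its class. This function is $c$-concave, and a sum is finite
exactly when the sequence lies in the class of $\eta$.

Let $(\eta,\omega)\in S$, and let $(\eta_0,\omega_0)$ be the base pair
of its class. Then $F(\eta)<+\infty$, and $F(\eta_0)\ge0$ by
\eqref{eq:cyc}. Appending $(\eta,\omega)$ to the sequences gives
\[
  F(\eta')\le F(\eta)+c(\eta',\omega)-c(\eta,\omega)
\]
for all $\eta'$ in the class. The choice $\eta'=\eta_0$ shows that
$F(\eta)>-\infty$. For $\eta'$ outside the class, the right-hand side is
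$+\infty$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $F$ be $c$-concave with $S\subset\partial^cF$. Let
$(\eta,\omega)\in S$ and $\eta=\zeta+\eps_x$, where $x_1,\dots,x_n$ are
good atoms of $\eta$. Suppose that an optimal matching of $\eta$ with
$\omega$ sends $x$ to $y\in X^n$. Then $z\mapsto F(\zeta+\eps_z)$ is
finite near $x$ and differentiable at $x$, with gradient $x-y$.
\end{lemma}

\begin{proof}
Let $g$ be given by \eqref{eq:g}. Suppose that
$(\zeta+\eps_z,\omega')\in\partial^cF$ and that an optimal matching of
this pair sends $z$ to $w$. By \eqref{eq:split},
$F(\zeta+\eps_{z'})-F(\zeta+\eps_z)\le\frac12\|z'-w\|^2-\frac12\|z-w\|^2$,
that is,
\begin{equation}\label{eq:sub}
  g(z')\ge g(z)+w\cdot(z'-z)\quad\text{for all }z'\in X^n.
\end{equation}
In particular the convex function $r(h)=g(x+h)-g(x)-y\cdot h$ is
nonnegative, and $r(0)=0$.

Fix $\delta>0$. Let $u\in X^n$ have $i$-th component $e\in E$ and all
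other components zero. Take $t$ and $y'$ from \eqref{eq:good}, applied
to $(\eta-\eps_{x_i},x_i)$ and its partner $y_i$. Then \eqref{eq:sub}
holds at $z=x+tu$ for some $w$ with $w_i=y'$. For $z'=x$ it gives
\[
  r(tu)\le t\,e\cdot(y'-y_i)\le\delta t .
\]
Let $t_0$ be the least of the numbers $t$ obtained for the $2nk$ vectors
$u$. By convexity, $r(su)\le\delta s$ for all these $u$ and
$0\le s\le t_0$. A vector $h$ with $\ell^1$ norm $s$ is a convex
combination of the points $su$. Hence $0\le r(h)\le\delta\|h\|_1$
whenever $\|h\|_1\le t_0$. So $g$ is finite near $x$ and differentiable
at $x$ with gradient $y$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:grad}
Under the assumptions of Theorem~\ref{thm:map}, there is a $c$-concave
function $F$ such that, for $\mu$-almost every $\eta$, $F$ is
differentiable at $\eta$ and
\begin{equation}\label{eq:T}
  T(\eta)=\sum_{x\in\eta}\eps_{x-\nabla^\Gamma_xF(\eta)} .
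\end{equation}
\end{theorem}

\begin{proof}
Take $S$ from (P1) and $F$ from Lemma~\ref{lem:pot}. Almost surely,
$(\eta,T(\eta))\in S$ and all the atoms of $\eta$ are good.
Lemma~\ref{lem:diff} then applies to every decomposition of $\eta$. It
shows that $F$ is differentiable at $\eta$ and that the optimal matching
sends each atom $x$ to $x-\nabla^\Gamma_xF(\eta)$.
\end{proof}

If $\mu$ and $\nu$ are carried by simple configurations, $S$ can be
chosen to consist of pairs of simple configurations, and only these
enter the construction of $F$.

\section{Finite point processes}\label{sec:finite}

Let $\Gamma^{(n)}=\{\eta:\eta(X)=n\}$ and $p_n=\mu(\Gamma^{(n)})$. We
write $\mu_n$ and $\nu_n$ for $\mu$ and $\nu$ conditioned on
$\Gamma^{(n)}$, and omit from sums the indices with $p_n=0$. The measure
$\mu$ is \emph{regular} if $\sum_{n\ge0}p_n=1$ and each $\mu_n$,
$n\ge1$, is the image under $z\mapsto\eps_z$ of an absolutely continuous
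measure on $X^n$. This is the definition of \cite{Dec}, except that the
atoms need not stay in a compact set.

\begin{lemma}\label{lem:reg}
If $\mu$ is regular, $\zeta\in\Gamma$ and $N$ is a thin Borel set, then
\[
  \int\sum_{x\in\eta}\car_N(\zeta+\eta-\eps_x,x)\dd\mu(\eta)=0 .
\]
In particular, with $\zeta=0$, the measure $\mu$ satisfies \textup{(H)}.
\end{lemma}

\begin{proof}
For $i\le n$, the Borel set
$\{z\in X^n:(\zeta+\sum_{j\ne i}\eps_{z_j},z_i)\in N\}$ has at most one
point on each line parallel to a certain coordinate axis. By Fubini's
theorem, its Lebesgue measure is zero.
\end{proof}

We obtain Theorem~4.3 of \cite{Dec}.

\begin{theorem}\label{thm:finite}
Let $\mu$ be regular and let $\nu$ be any probability measure on
$\Gamma$. Then $\T_c(\mu,\nu)$ is finite if and only if
\begin{enumerate}[(a)]
\item $\nu(\Gamma^{(n)})=p_n$ for all $n\ge0$, and
\item $\sum_{n\ge1}p_n\T_c(\mu_n,\nu_n)<\infty$.
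\end{enumerate}
In that case $\T_c(\mu,\nu)$ equals the sum in \textup{(b)}, and the
optimal measure is unique. It is $(\Id\otimes T)^*\mu$, where $T$ is
given by \eqref{eq:T} for a $c$-concave function $F$ which is Borel on
finite configurations. Any two $c$-concave functions which represent $T$
in this way have the same gradient $\mu$-almost surely.
\end{theorem}

\begin{proof}
Configurations with different numbers of atoms cannot be matched. So a
coupling of finite cost is carried by
$\bigcup_n\Gamma^{(n)}\times\Gamma^{(n)}$, which forces (a). Under (a),
the couplings carried by this set are exactly the sums
$\sum_np_n\gamma_n$ with $\gamma_n\in\Sigma(\mu_n,\nu_n)$. Minimizing
each term gives $\T_c(\mu,\nu)=\sum_{n\ge1}p_n\T_c(\mu_n,\nu_n)$, and
the criterion follows.

By Lemma~\ref{lem:reg}, Theorems~\ref{thm:map} and~\ref{thm:grad} apply.
They give the uniqueness of the optimal measure and the representation
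\eqref{eq:T}.

Finally, let $F$ be any $c$-concave function satisfying \eqref{eq:T},
and take $\zeta=0$ in \eqref{eq:g}. Since $g$ is lower semicontinuous
and listing the atoms in lexicographic order is a Borel map, $F$ is
Borel on $\Gamma^{(n)}$. For almost every $\eta=\eps_x$, we have
$T(\eta)=\eps_y$ with $y=\nabla g(x)$. As $g$ is convex and symmetric,
\[
  0=g(\sigma x)-g(x)\ge y\cdot(\sigma x-x)
\]
for every permutation $\sigma$ of the $n$ components. Thus
$\|x-y\|\le\|\sigma x-y\|$, and $\sum_i\eps_{(x_i,y_i)}$ is an optimal
matching of $\eta$ with $T(\eta)$. By Theorem~\ref{thm:map} this
matching is almost surely unique, so the gradient $x-y$ does not depend
on $F$.
\end{proof}

\begin{rem}
In the statement of \cite[Theorem~4.3]{Dec}, the minimal cost is written
$\T_c^2$. The uniqueness of $F$ stated there has to be read as
uniqueness of its gradient, since a constant can be added to $F$ on each
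$\Gamma^{(n)}$. Infinite values of $F$ have to be allowed. For instance,
if a single atom, uniform on $[0,1]$, is sent to a Gaussian one, then
$F(\eps_z)=-\infty$ for $z\notin[0,1]$.
\end{rem}

\begin{rem}
The auxiliary Theorem~4.2 of \cite{Dec}, on the cost
$c(\zeta+\eta,\omega)$ with $\zeta$ frozen, is no longer needed, but its
formula follows from the same lemmas. Let $\mu$ be regular and let
$\rho$ be optimal for that cost, with finite value. The image of $\rho$
under $(\eta,\omega)\mapsto(\zeta+\eta,\omega)$ is optimal for $c$; take
$S$ and $F$ for this image. By Lemma~\ref{lem:reg} and the proof of
Lemma~\ref{lem:good}, the atoms of $\eta$ are almost surely good atoms
of $\zeta+\eta$. For such $\eta$, Lemma~\ref{lem:diff} and
\eqref{eq:sub} show that every optimal matching of a pair
$(\zeta+\eta,\omega)\in\partial^cF$ sends each $x\in\eta$ to
$x-\nabla^\Gamma_xF(\zeta+\eta)$.
\end{rem}

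\section{Locally finite point processes}\label{sec:locfinite}

Theorem~5.2 of \cite{Dec} is obtained under both of the following
assumptions on $\mu$. The first is part of the standing hypothesis of
that paper. The second is the form in which regularity enters its proof.
\begin{enumerate}[(i)]
\item The measure $\mu$ is carried by simple configurations, and is
equivalent to its image under $\eta\mapsto(\V^v_t)^*\eta$ for every
$t\in\R$ and every smooth vector field $v$ with compact support.
\item For every compact set $\Lambda$, the conditional law of
$\eta|_\Lambda$ given $\eta|_{\Lambda^c}$ is almost surely regular.
\end{enumerate}
Either one is enough for us.

\begin{lemma}\label{lem:loc}
Each of \textup{(i)} and \textup{(ii)} implies \textup{(H)}.
\end{lemma}

\begin{proof}
Let $N$ be a Borel set which is thin in the direction $e$. Under (ii),
apply Lemma~\ref{lem:reg} to the conditional law given
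$\eta|_{\Lambda^c}=\zeta$ and integrate in $\zeta$. This gives
$C_\mu(N\cap(\Gamma\times\Lambda))=0$ for every compact $\Lambda$, so
$C_\mu(N)=0$.

Assume (i). Let $B$ be an open ball with rational centre and rational
radius $a$, and let $2B$ and $3B$ be the concentric balls of radii $2a$
and $3a$. Consider the Borel set
\[
  D_B=\{\xi+\eps_x:\ (\xi,x)\in N,\ x\in B,\ \xi(3B)=0\}.
\]
Choose $v$ equal to $e$ on $2B$ and supported in $3B$. For
$0\le t\le a$, the flow maps the element $\xi+\eps_x$ of $D_B$ to
$\xi+\eps_{x+te}$. Since $N$ is thin, these uncountably many images of
$D_B$ are pairwise disjoint. One of them must be $\mu$-negligible, and
(i) gives $\mu(D_B)=0$. A simple configuration $\eta$ having an atom $x$
with $(\eta-\eps_x,x)\in N$ lies in one of the countably many sets
$D_B$. Hence $C_\mu(N)=0$.
\end{proof}

\begin{theorem}\label{thm:loc}
Let $\mu$ satisfy \textup{(i)} or \textup{(ii)}, and let $\nu$ be any
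probability measure on $\Gamma$ with $\T_c(\mu,\nu)<\infty$. Then the
optimal measure is unique, and equals $(\Id\otimes T)^*\mu$ for a
$\mu$-almost surely unique Borel map $T$. Moreover, $T$ has the form
\eqref{eq:T} for a $c$-concave function $F$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:loc} with Theorems~\ref{thm:map}
and~\ref{thm:grad}.
\end{proof}

The first assertion contains Theorem~5.2 of \cite{Dec}. The second is
proved there only for finite processes. On infinite configurations, our
$F$ depends on a choice of base pairs in possibly uncountably many
classes, and we do not claim that it is measurable. No step above
requires this, because the exceptional set of Lemma~\ref{lem:good} is
defined from $S$ alone.

\end{document}
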